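\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\GOT}{\mathrm{GOT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inn}{in}

\title{Computing the $\ell_p$-Wasserstein Distance between Two Gaussians Is PSPACE-Complete for Rational $p\ge1$, $p\neq2$}
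\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport between mixture models is built on the distance between two components. For Gaussian components and quadratic cost, this distance has a closed form. We show that the quadratic case is exceptional. For every fixed rational $p\ge1$ with $p\ne2$, computing the $p$-Wasserstein distance between two Gaussians on $(\R^n,\ell_p)$ to a prescribed number of bits is PSPACE-complete. For $p=1$, it is PSPACE-hard even to approximate the distance within a factor $1+n^{-\delta}$, for any fixed $\delta>0$. The first result extends to a dichotomy for the weighted separable Minkowski-type costs that are convex, piecewise $C^4$, of polynomial growth and polynomial-time computable: all but the quadratic ones are PSPACE-complete. For the Euclidean ground metric, computing the $1$-Wasserstein distance between two Gaussians to a prescribed number of bits is \#P-hard. The dimension is part of the input, and the hard instances have exponentially ill-conditioned covariances. The lower bounds rest on a quantitative embedding of multistage stochastic control into ordinary transport between two Gaussians.
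\end{abstract}

\section{Introduction}

Optimal transport (OT) between empirical measures is expensive for large samples. A common remedy is to fit a mixture model to each data set and to transport components instead of points~\cite{CGT,DD,DEN}. The resulting linear program is small, but each entry of its cost matrix is itself a continuous OT problem, usually between two Gaussians in high dimension. For the quadratic cost, the entry is given by the formula of Dowson and Landau~\cite{DL}; see also~\cite{Gel}.

Luo and Zhang~\cite{LZ} carried this approach over to the separable costs $\sum_i\lambda_i\ph(|x_i-y_i|)$, where $\ph$ ranges over a class $\MI$ of functions obeying a generalized Minkowski inequality. The class contains the powers $t^p$ and the Huber function. They obtained explicit formulas for Gaussians with diagonal covariances, and in their table of domain adaptation results the best accuracies are attained at $p=1$. They also showed that optimality of positive definite affine maps which mix coordinates forces the cost to be quadratic in those coordinates. Other explicit solutions for non-quadratic costs likewise need special structure~\cite{AJ,PR,BP}. These results leave a basic question open. When the optimal map is no longer affine, can the distance between two Gaussians still be evaluated, by another formula or by any efficient algorithm?

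Existing lower bounds do not decide this. OT is \#P-hard in the semi-discrete case~\cite{TSK} and between a discrete product measure and a two-point measure~\cite{TSKN}, and barycenters of discrete measures are NP-hard~\cite{AB}. PSPACE-completeness is known for causal transport between succinctly described processes~\cite{Causal}, where an order of time is imposed on the couplings. Two Gaussians have no atoms and no evident time structure. Their total variation distance can be approximated efficiently to any relative accuracy~\cite{BFS}, and we are not aware of any hardness result for their Wasserstein distances.

We answer the question in the negative, under standard complexity assumptions. The dimension is always part of the input. Our contributions are the following.
\begin{enumerate}
\item \textbf{Control inside Gaussian Transport}: When the standard deviations of two Gaussians lie on widely separated scales, the order of the scales acts as an order of time. The transport cost is then bounded above and below by the primal and dual values of a multistage stochastic control problem, with an explicit error (Theorem~\ref{thm:embed}).
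\item \textbf{Inapproximability for $\ell_1$}: For every fixed $\delta>0$, approximating the $1$-Wasserstein distance between two centered Gaussians on $(\R^n,\ell_1)$ within a factor $1+n^{-\delta}$ is PSPACE-hard. The same holds for the Huber cost (Theorem~\ref{thm:l1}).
\item \textbf{A Dichotomy for Separable Costs}: Computing the $p$-Wasserstein distance on $(\R^n,\ell_p)$ to a prescribed number of bits is PSPACE-complete for every fixed rational $p\ge1$ other than $2$. More generally, let $\ph\in\MI$ be convex, piecewise $C^4$, of polynomial growth and polynomial-time computable. Then the weighted problem is PSPACE-complete unless $\ph$ is quadratic (Theorem~\ref{thm:main}).
\item \textbf{The Euclidean Metric}: Computing the Euclidean $1$-Wasserstein distance between two Gaussians to a prescribed number of bits is \#P-hard (Theorem~\ref{thm:euclid}).
\end{enumerate}
In all hard instances the covariance matrices have entries of polynomial bit length but exponentially large condition numbers. For $p>1$ and for the Euclidean metric, the reductions use exponentially small errors.

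Several ingredients are borrowed. That strong anisotropy produces a triangular structure in quadratic OT was shown by Carlier, Galichon and Santambrogio~\cite{CGS}. The duality between adapted decisions and multipliers of zero conditional mean is due to Rockafellar and Wets~\cite{RW}, and our couplings are flows in the manner of Moser~\cite{Moser}. The link between sequential decisions under uncertainty and PSPACE goes back to Papadimitriou~\cite{Pap}; see~\cite{DS} for stochastic programming. Both PSPACE reductions use the arithmetization of Shamir~\cite{Shamir} and the degree reduction of Shen~\cite{Shen}.

Section~\ref{sec:pre} fixes the computational problem and proves the upper bound. Section~\ref{sec:embed} contains the embedding. Sections~\ref{sec:l1}, \ref{sec:smooth} and~\ref{sec:euclid} apply it to the $\ell_1$ cost, to general separable costs and to the Euclidean metric. Section~\ref{sec:concl} lists what remains open.

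\section{Preliminaries}\label{sec:pre}

\subsection{Transport costs and the computational problem}
We write $|\cdot|$ for the Euclidean norm. For a convex function $H:\R^n\to[0,\infty)$, put
\[
\T_H(\mu_0,\mu_1)=\min\{\E H(Y-X):\law(X)=\mu_0,\ \law(Y)=\mu_1\}.
\]
If $H(z)\le M(1+|z|)^r$ for all $z$, then convexity gives
\begin{equation}\label{eq:lip}
|H(z+e)-H(z)|\le C_rM(1+|z|+|e|)^{r-1}|e|.
\end{equation}
For $H(z)=\sum_i\lambda_i\ph(|z_i|)$ with $\lambda_i>0$, we write $\T^\lambda_\ph$. We write $\W_p^{\ell_q}$ for the $p$-Wasserstein distance with ground metric $\ell_q$. Thus $(\W_p^{\ell_p})^p$ is $\T_\ph^\lambda$ with $\ph(t)=t^p$ and unit weights.

As in~\cite{LZ}, $\MI$ is the set of increasing bijections $\ph$ of $[0,\infty)$ for which
\[
F_\ph(u,v)=\ph\big(\ph^{-1}(u)+\ph^{-1}(v)\big)
\]
is concave. For $\ph\in\MI$ and $\sum_i\lambda_i=1$, the quantity $\ph^{-1}(\T_\ph^\lambda)$ is one of the metrics of~\cite{LZ}. Normalizing the weights only multiplies $\T^\lambda_\ph$ by a known constant.

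\begin{assumption}\label{ass}
The function $\ph$ is a convex increasing bijection of $[0,\infty)$, and $\ph(t)=O(t^r)$ as $t\to\infty$ for some $r\ge2$. Given a rational $t$ and an integer $k$ in unary, $\ph(t)$ can be computed within $2^{-k}$ in polynomial time.
\end{assumption}

\begin{definition}[Gaussian transport problem]
Fix $\ph$. An instance of $\GOT(\ph)$ consists of two Gaussians $\mu_0,\mu_1$ on $\R^n$ with rational means and rational positive definite covariances, positive rational weights $\lambda$, and an integer $k$ in unary. The task is to compute $\T_\ph^\lambda(\mu_0,\mu_1)$ within $2^{-k}$.
\end{definition}

``Computing'' a Wasserstein distance has the same meaning, with no weights in the input. Computing $\W_p^{\ell_p}$ and computing its $p$-th power are polynomially equivalent. Hardness refers to polynomial-time Turing reductions, and PSPACE-complete means PSPACE-hard and solvable in polynomial space.

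When $L$ is the length of the input under discussion, a quantity is \emph{moderate} if it is at most $2^{L^{O(1)}}$. It is \emph{negligible} if it is eventually smaller than $2^{-L^c}$ for every $c$. In reductions we may assume that $L$ is large.

\subsection{Quantified Boolean formulas}
Deciding the truth of
\begin{equation}\label{eq:qbf}
Q_1x_1\cdots Q_\nu x_\nu\ \Psi(x_1,\dots,x_\nu),\qquad Q_i\in\{\forall,\exists\},
\end{equation}
is PSPACE-complete when $\Psi$ is a conjunction of clauses with at most three literals~\cite{SM}. We may assume that $Q_1=\forall$ and that each variable occurs at most five times. For the latter, replace the occurrences of a variable by fresh variables, quantify these existentially at the innermost level, and join them to the original by a chain of equivalences. Identifying $\neg x_i$ with $1-x_i$, put
\begin{equation}\label{eq:P}
P(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Big).
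\end{equation}
Then $P=\Psi$ on $\{0,1\}^\nu$, and $P$ has degree at most five in each variable.

\subsection{The upper bound}

\begin{lemma}[Polynomial space]\label{lem:upper}
Under Assumption~\ref{ass}, $\GOT(\ph)$ can be solved in polynomial space. So can the problem of computing $\W_1^{\ell_2}$ between two Gaussians.
\end{lemma}
\begin{proof}
Write each Gaussian as an affine image of $(\Phi^{-1}(U_1),\dots,\Phi^{-1}(U_n))$, where $\Phi$ is the normal distribution function and the $U_i$ are independent and uniform on $(0,1)$. Replace $U_i$ by the midpoint of its dyadic interval of length $2^{-j}$. This changes $\Phi^{-1}(U_i)$ by $O(2^{-cj})$ in $L^r$, for some $c=c(r)>0$. By~\eqref{eq:lip}, a polynomially large $j$ reduces the task to an assignment problem with $V=2^{jn}$ points on each side. After rounding and scaling, its costs are integers of $O(\log V)$ bits, each computable in polynomial space.

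Such an assignment problem is solvable in space $(\log V)^{O(1)}$, by two results of Fenner, Gurjar and Thierauf~\cite[Corollary~3.3 and Lemma~3.7]{FGT}. First, every perfect matching contained in the union of the optimal assignments is optimal. Second, one can list in polylogarithmic space a family of edge weightings of $O(\log^2V)$ bits, such that each bipartite graph on these vertices that has a perfect matching has a unique lightest one under some member of the family. Append each member to the costs as low-order digits, leaving enough room to prevent carries, and call the result $c'$. For at least one member the optimum is unique. As in~\cite{MVV}, the optimal cost is then given by the high-order digits of the least $2$-adic valuation of the determinants $\det(2^{c'_{ab}})_{a,b}$. These have entries of quasi-polynomial length and are computable in polylogarithmic space.
\end{proof}

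\section{Stochastic control as transport between Gaussians}\label{sec:embed}
This section proves Theorem~\ref{thm:embed}, which is the source of all our lower bounds. Let $\xi$ be a standard Gaussian vector in $\R^m$. For $0\le t\le m$, let $\mathcal G_t=\sigma(\xi_1,\dots,\xi_t)$ and $\E_t=\E[\,\cdot\mid\mathcal G_t]$.

\begin{definition}[Control system]
A control system consists of an affine map $a(\xi)=A\xi+b$ into $\R^N$, an invertible matrix $B\in\R^{N\times N}$, and times $\tau(1),\dots,\tau(N)\in\{0,\dots,m\}$. An integrable random vector $w=w(\xi)\in\R^N$ is \emph{admissible} if $\E_{\tau(k)}w_k=0$ for all $k$. A bounded random vector $u=u(\xi)\in\R^N$ is \emph{adapted} if $(B^\top u)_k$ is $\mathcal G_{\tau(k)}$-measurable for all $k$.
\end{definition}

For such $u$ and $w$ we have $\E\ip{u}{Bw}=0$. We also allow $B$ to be an injective matrix with fewer than $N$ columns. It is then completed by coordinate vectors with time $m$, which forces the new coordinates of $w$ to vanish and puts no condition on $u$.

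Given $R>1$, define
\[
s_t=R^{2(m-t)+2},\qquad d_k=R^{2(m-\tau(k))+1},\qquad S=\diag(s_t),\qquad D=\diag(d_k).
\]
These scales satisfy
\begin{equation}\label{eq:scales}
d_k\ge R,\qquad s_t\ge Rd_k\ \text{ if }t\le\tau(k),\qquad s_t\le d_k/R\ \text{ if }t>\tau(k).
\end{equation}
Let $g$ be a standard Gaussian vector in $\R^N$ independent of $\xi$, and put
\[
\mu_0^R=\law(S\xi,\,BDg),\qquad \mu_1^R=\law(S\xi,\,BDg+a(\xi)).
\]
Both are nondegenerate Gaussians on $\R^{m+N}$, and they are centered if $b=0$.

\begin{theorem}[Embedding]\label{thm:embed}
Let $r\ge2$ and $M\ge\max\{2,m,N,\|A\|,|b|,\|B\|\}$. Let $H:\R^m\times\R^N\to[0,\infty)$ be convex, with
\[
H(y,v)\ge H(0,v),\qquad |z|\le M(1+H(z)),\qquad H(z)\le M(1+|z|)^r
\]
for all $z=(y,v)$. Put $h=H(0,\cdot)$, and let $h^*$ be its convex conjugate. There is a constant $C$, depending only on $r$, such that the following hold for $R\ge M^C$.
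\begin{itemize}
\item[\textbf{(i)}] If $w$ is admissible and $\|w\|_{L^r}\le M$, then
\[
\T_H(\mu_0^R,\mu_1^R)\le\E\,h(a+Bw)+M^CR^{-1}.
\]
\item[\textbf{(ii)}] If $u$ is adapted and $|u|\le M$, then
\[
\T_H(\mu_0^R,\mu_1^R)\ge\E[\ip{u}{a}-h^*(u)]-M^CR^{-1/4}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The value of $C$ may increase from line to line.

\textbf{Step 1: A Measure-Preserving Flow.}
By density in $L^r$ and~\eqref{eq:lip}, it suffices to prove (i) when $w_k=\phi_k-\E_{\tau(k)}\phi_k$ with $\phi_k\in C_c^\infty(\R^m)$ and $\|w\|_{L^r}\le2M$. Let $P^k_s$ and $\nabla^k$ be the Ornstein--Uhlenbeck semigroup and the gradient in the variables $\xi_t$, $t>\tau(k)$. Define
\[
\omega_k=\int_0^\infty\nabla^kP^k_sw_k\,ds,
\]
regarded as a vector field on $\R^m$ whose first $\tau(k)$ components vanish. Since $\nabla^kP^k_s=e^{-s}P^k_s\nabla^k$, this field is smooth and bounded, with bounded derivatives. Since $P^k_sw_k\to\E_{\tau(k)}w_k=0$, integrating the generator over $s$ gives
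\begin{equation}\label{eq:div}
\ip{\xi}{\omega_k}-\operatorname{div}\omega_k=w_k.
\end{equation}
Mehler's formula yields $|\nabla^kP^k_sw_k|\le(e^{2s}-1)^{-1/2}(P_s^kw_k^2)^{1/2}$. Hence $\|\omega_k\|_{L^r}\le\frac\pi2\|w_k\|_{L^r}$.

Consider the differential equation
\[
\dot\xi=-\sum_k d_k^{-1}g_k\,\omega_k(\xi),\qquad \dot g=D^{-1}w(\xi)
\]
on $\R^{m+N}$. Its right-hand side $Z$ is smooth and of linear growth. By~\eqref{eq:div},
\[
\ip{(\xi,g)}{Z}-\operatorname{div}Z=-\sum_kd_k^{-1}g_kw_k+\sum_kd_k^{-1}g_kw_k=0.
\]
So the flow $(\xi^\theta,g^\theta)$ exists for all times $\theta$ and preserves the standard Gaussian measure.

\textbf{Step 2: The Upper Bound.}
Start the flow from the standard Gaussian measure, and put $X=(S\xi^0,BDg^0)$ and $Y=(S\xi^1,BDg^1+a(\xi^1))$. This is a coupling of $\mu_0^R$ and $\mu_1^R$. Differentiating $(S\xi^\theta,BDg^\theta+\theta a(\xi^\theta))$ gives
\[
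Y-X=\int_0^1\Big[\big(0,\,a(\xi^\theta)+Bw(\xi^\theta)\big)+e^\theta\Big]d\theta,\qquad e^\theta=(S\dot\xi^\theta,\ \theta A\dot\xi^\theta).
\]
By~\eqref{eq:scales}, $|S\omega_k|/d_k\le|\omega_k|/R$ and $1/d_k\le1/R$. As $(\xi^\theta,g^\theta)$ is standard Gaussian for each $\theta$, we get $\|e^\theta\|_{L^r}\le M^C/R$. Jensen's inequality in $\theta$, followed by~\eqref{eq:lip} and H\"older's inequality, proves (i).

\textbf{Step 3: Smoothing the Dual Variable.}
For (ii), we may assume $\E h^*(u)<\infty$. Choose $\rho\in(0,1)$ with $1-\rho^2=R^{-1/2}$, and put $\tilde u(x)=\E\,u(\rho x+\sqrt{1-\rho^2}\,\xi)$. The function $(B^\top\tilde u)_k$ depends only on the first $\tau(k)$ coordinates and is $M^2R^{1/4}$-Lipschitz. Moreover,
\begin{equation}\label{eq:smoothu}
\E h^*(\tilde u)\le\E h^*(u),\qquad \E\ip{\tilde u}{a}=\E\ip{u}{\rho A\xi+b}\ge\E\ip{u}{a}-M^3R^{-1/2}.
\end{equation}

\textbf{Step 4: The Lower Bound.}
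Let $F(x',x'')=\ip{x''}{\tilde u(S^{-1}x')}$ for $(x',x'')\in\R^m\times\R^N$. Then $\int F\,d\mu_0^R=0$ and $\int F\,d\mu_1^R=\E\ip{\tilde u}{a}$. Write an optimal coupling as $X=(S\xi,BDg)$ and $Y=X+(y,v)$. The vector $\xi'=\xi+S^{-1}y$ is standard Gaussian, and
\[
F(Y)-F(X)=\ip{v}{\tilde u(\xi')}+\sum_kd_kg_k\big[(B^\top\tilde u)_k(\xi')-(B^\top\tilde u)_k(\xi)\big].
\]
The first term is at most $H(y,v)+h^*(\tilde u(\xi'))$. The $k$-th bracket involves only coordinates with $s_t\ge Rd_k$. Taking expectations, we find
\begin{equation}\label{eq:lower}
\E\ip{\tilde u}{a}\le\T_H(\mu_0^R,\mu_1^R)+\E h^*(\tilde u)+M^2R^{-3/4}\sum_k\E|g_k||y|.
\end{equation}
The coupling with displacement $(0,a(\xi))$ shows that $\T_H\le M^C$, so $\E|y|\le M^C$. Also $\|y\|_{L^2}\le2\sqrt m\,R^{2m}$. Splitting according to whether $|g_k|\le\sqrt R$, we obtain
\[
\E|g_k||y|\le M^C\sqrt R+4\sqrt m\,R^{2m}e^{-R/8}.
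\]
The last term is at most $1$ when $R\ge M^C$. Now (ii) follows from~\eqref{eq:smoothu} and~\eqref{eq:lower}.
\end{proof}

\begin{remark}[Use in Reductions]\label{rem:use}
In each application, the system and the weights are rational of polynomial bit length, and $\|w\|_{L^r}$ and $\|u\|_{L^\infty}$ are moderate. The cost is either the Euclidean norm or a separable cost under Assumption~\ref{ass}, with unit weights on the first $m$ coordinates. The hypotheses then hold with a moderate $M$. Any prescribed error $2^{-L^{O(1)}}$ is achieved by an integer $R$ of polynomial bit length, and $\mu_0^R,\mu_1^R$ can be written down in polynomial time.
\end{remark}

\section{Inapproximability for the $\ell_1$ cost}\label{sec:l1}
We now place an interactive proof inside a control system. The objective has polynomially bounded size, so the gap in Theorem~\ref{thm:l1} is inverse polynomial.

\subsection{Coin games}

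\begin{definition}[Coin game]
A coin game has disjoint finite sets of states $\mathcal V_0=\{s_0\},\mathcal V_1,\dots,\mathcal V_I$, a winning state $s_*\in\mathcal V_I$, and independent fair signs $\sigma_1,\dots,\sigma_m$. Step $i$ reads a prescribed coin $\sigma_{c(i)}$. Coins may be read repeatedly, and they are numbered in order of first reading. Each $s\in\mathcal V_{i-1}$ has its own nonempty set $\mathcal A(s)$ of moves, and each move $\alpha$ has two successors $\alpha^+,\alpha^-\in\mathcal V_i$.

At step $i$, the player knows $\sigma_1,\dots,\sigma_{t(i)}$, where $t(i)=\max_{j<i}c(j)$ and $t(1)=0$. The player chooses a move $\alpha$ of the current state, and the state becomes $\alpha^{\sigma_{c(i)}}$.
\end{definition}

\begin{lemma}\label{lem:game}
From a formula~\eqref{eq:qbf} one can construct in polynomial time a coin game, with all states and moves listed explicitly, such that the player can win surely if the formula is true, and wins with probability at most $1/4$ if it is false.
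\end{lemma}
\begin{proof}
We run Shen's protocol~\cite{Shen} without storing the evaluation point. For a polynomial $f$, let $f|_0$ and $f|_1$ be its restrictions to $x_i=0$ and $x_i=1$, and put
\[
\forall_if=f|_0\,f|_1,\qquad \exists_if=f|_0+f|_1-f|_0\,f|_1,\qquad \mathsf R_if=(1-x_i)f|_0+x_if|_1.
\]
Let $O_1,\dots,O_J$ be the list $Q_1,\mathsf R_1,Q_2,\mathsf R_1,\mathsf R_2,\dots,Q_\nu,\mathsf R_1,\dots,\mathsf R_\nu$, where $Q_i$ acts on $x_i$. Work over $\mathbb F_q$, where $q$ is the least power of two with $q\ge20J$. Put $f_J=P$ and $f_{j-1}=O_jf_j$. Quantifiers are applied only to multilinear polynomials, so each $f_j$ has degree at most five in each variable. The constant $f_0$ is the truth value of the formula.

Round $j$ begins with a point $x\in\mathbb F_q^\nu$ and a claimed value of $f_{j-1}(x)$. Initially $x=0$ and the claim is $1$. Suppose that $O_j$ acts on $x_i$. The player names a univariate polynomial $\pi$ of degree at most five. The game is lost unless the formula for $O_j$, with $\pi(0),\pi(1)$ in place of $f|_0,f|_1$, gives the claim. Then $x_i$ is replaced by a fresh uniform element of $\mathbb F_q$, and the new claim is $\pi(x_i)$. After round $J$, the player wins if the claim equals $P(x)$.

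If $f_0=1$, the player wins by always naming the true restriction of $f_j$. If a claim is false, any $\pi$ that passes the test differs from the true restriction, so the next claim is true with probability at most $5/q$. Hence, if $f_0=0$, the player wins with probability at most $5J/q\le1/4$.

Each fresh field element is given by $\log_2q$ coins. Whenever an old coordinate of $x$ is needed, its coins are read again. The order of all readings is fixed in advance, and $\pi$ is chosen at the first step of its round. The product~\eqref{eq:P} is evaluated one factor at a time. A state therefore needs to hold only the claim, $\pi$, a flag recording a loss, and a bounded number of other field elements. There are $q^{O(1)}$ states and moves per step, and polynomially many steps.
\end{proof}

\subsection{From games to Gaussians}

\begin{theorem}[Inapproximability]\label{thm:l1}
Fix $\delta>0$. Given two centered Gaussians on $\R^n$ with rational positive definite covariances, it is PSPACE-hard to approximate $\W_1^{\ell_1}(\mu_0,\mu_1)$ within a factor $1+n^{-\delta}$. The same holds for $\T_\ph^\lambda$ with unit weights, whenever $\ph$ satisfies Assumption~\ref{ass} and $\ph(t)=\kappa t+O(1)$ for some $\kappa>0$.
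\end{theorem}

In particular, these quantities have no fully polynomial randomized approximation scheme unless $\mathrm{BPP}=\mathrm{PSPACE}$.

\begin{proof}
Take the game of Lemma~\ref{lem:game}, and let $K$ be its total number of moves. Put
\[
\eps=\frac1{64mK^2},\qquad \gamma=\sqrt{2/\pi}.
\]

\textbf{Step 1: A Symmetric Polytope.}
Consider vectors $\mathbf x$ with coordinates $x_0,\dots,x_m$ and, for each move $\alpha$, coordinates $y_\alpha,z_\alpha^+,z_\alpha^-$. Put $\inn(s_0)=x_0$. For any other state $s$, let $\inn(s)$ be the sum of those $z_\alpha^\pm$ for which $\alpha^\pm=s$. Let $\mathcal L$ consist of the linear forms
\[
y_\alpha,\qquad z_\alpha^\pm,\qquad y_\alpha-z_\alpha^\pm,\qquad x_0\pm x_{c(i)}-z_\alpha^\pm,\qquad \inn(s)-\sum_{\alpha'\in\mathcal A(s)}y_{\alpha'},
\]
for $1\le i\le I$, $s\in\mathcal V_{i-1}$ and $\alpha\in\mathcal A(s)$. Define
\[
\mathcal K=\{\mathbf x:\ |x_j|\le1\text{ for }0\le j\le m,\quad|l(\mathbf x)-x_0|\le1\text{ for }l\in\mathcal L\}.
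\]
Then $\mathcal K=\{\mathbf x:\|G\mathbf x\|_\infty\le1\}$ for an injective integer matrix $G$, and all coordinates are bounded by $2$ on $\mathcal K$.

\textbf{Step 2: The Control System.}
We use $m+1$ noise variables, written in order as $\xi_0,\dots,\xi_m$. Put $\sigma_j=\sign(\xi_0\xi_j)$. Thus $\sigma_0=1$, and for $j\ge1$ the sign $\sigma_j$ is fair and independent of $\xi_0,\dots,\xi_{j-1}$. Define the linear function $a^\circ(\xi)$ by
\[
\ip{a^\circ}{\mathbf x}=\sum_{j=0}^m\xi_jx_j+\eps\,\xi_0\inn(s_*).
\]
Complete $G$ by coordinate vectors to an invertible matrix $[G\ G']$. Put $B=[G\ G']^{-\top}$ and $a=B(a^\circ,0)$. The columns of $B$ are indexed by the coordinates of $\mathbf x$ and by the columns of $G'$. We choose their times so that the associated $\sigma$-fields are as follows: $\sigma(\xi_0,\dots,\xi_{t(i)})$ for a coordinate $y_\alpha$ belonging to step $i$, the full $\sigma$-field for every other coordinate of $\mathbf x$, and the trivial one for the columns of $G'$. Let $H$ be the $\ell_1$ norm.

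\textbf{Step 3: True Formulas.}
Follow a deterministic strategy that wins surely. Let $x_j=\sigma_j$, let $y_\alpha$ indicate that $\alpha$ is played, and let $z_\alpha^\pm$ indicate that $\alpha$ is played and the coin read is $\pm1$. Every form in $\mathcal L$ takes a value in $[0,2]$, so this random vector $\mathbf x$ lies in $\mathcal K$.

Put $u=\sign(\xi_0)G\mathbf x$. Then $B^\top u=\sign(\xi_0)(\mathbf x,0)$, so $u$ is adapted. Also $h^*(u)=0$, because all coordinates of $u$ lie in $[-1,1]$. Finally,
\begin{equation}\label{eq:yes}
\E\ip{u}{a}=\E\Big[\sum_{j=0}^m|\xi_j|+\eps|\xi_0|\Big]=\gamma(m+1+\eps).
\end{equation}

\textbf{Step 4: A Pointwise Inequality for False Formulas.}
Define winning probabilities, as functions of the coins already read, by backward induction. On $\mathcal V_I$ let $\omega$ be the indicator of $s_*$. For $s\in\mathcal V_{i-1}$ and $\alpha\in\mathcal A(s)$, write $\sigma=\sigma_{c(i)}$ and put
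\[
\bar\omega(\alpha)=\E[\omega(\alpha^\sigma)\mid\sigma_1,\dots,\sigma_{t(i)}],\qquad
\omega(s)=\max_{\alpha\in\mathcal A(s)}\bar\omega(\alpha),\qquad
\eta_\alpha=\omega(\alpha^\sigma)-\bar\omega(\alpha).
\]
If the formula is false, then $\omega(s_0)\le1/4$.

Fix the coins and any $\mathbf x\in\mathcal K$. Let $\Delta=\sum_{j=0}^m(1-\sigma_jx_j)$, where each term lies in $[0,2]$. Every $l\in\mathcal L$ satisfies $l(\mathbf x)\ge x_0-1$. Consequently
\[
z_\alpha^{\sigma}\le y_\alpha+\Delta,\qquad z_\alpha^{-\sigma}\le\Delta,\qquad y_\alpha\ge-\Delta,\qquad\sum_{\alpha\in\mathcal A(s)}y_\alpha\le\inn(s)+\Delta.
\]
Let $K_i$ be the number of moves at step $i$, so that $|\mathcal V_{i-1}|\le K_i$. Summing over these moves and using $0\le\bar\omega(\alpha)\le\omega(s)\le1$ for $\alpha\in\mathcal A(s)$, we get
\begin{align*}
\sum_{s\in\mathcal V_i}\omega(s)\inn(s)
&\le\sum_\alpha(\bar\omega(\alpha)+\eta_\alpha)y_\alpha+2K_i\Delta\\
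&\le\sum_{s\in\mathcal V_{i-1}}\omega(s)\inn(s)+\sum_\alpha\eta_\alpha y_\alpha+4K_i\Delta.
\end{align*}
Adding these inequalities over all steps gives
\begin{equation}\label{eq:cert}
\inn(s_*)-\sum_\alpha\eta_\alpha y_\alpha\le\tfrac14+4K\Delta.
\end{equation}

\textbf{Step 5: An Admissible Control.}
Let $w^\circ$ have entry $-\eps\xi_0\eta_\alpha$ at the coordinate $y_\alpha$, and zero elsewhere. Since $\mathcal K$ is symmetric, we may replace $\mathbf x$ by $\sign(\xi_0)\mathbf x$ in the following maximum. Then~\eqref{eq:cert} and $4K\eps\le1$ give
\[
\max_{\mathbf x\in\mathcal K}\ip{a^\circ+w^\circ}{\mathbf x}\le\sum_{j=0}^m|\xi_j|+\frac\eps4|\xi_0|+2\sum_{j=1}^m\big(4K\eps|\xi_0|-|\xi_j|\big)_+.
\]
We have $\E(t-|\xi_j|)_+\le\gamma t^2/2$ for $t\ge0$. So the last term has expectation at most $16\gamma mK^2\eps^2=\gamma\eps/4$.

By linear programming duality, the maximum equals the least value of $\|\zeta\|_1$ subject to $G^\top\zeta=a^\circ+w^\circ$. Let $\zeta$ be the minimizer of least Euclidean norm. It is a Borel function of $\xi$ with moderate $L^2$ norm. It is odd in $\xi$, because $a^\circ$ and $w^\circ$ are odd. Put $w=(w^\circ,G'^\top\zeta)$. The first part has the required zero conditional means by the definition of $\eta_\alpha$, and the second has mean zero by oddness. Thus $w$ is admissible, $a+Bw=\zeta$, and
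\begin{equation}\label{eq:no}
\E\,h(a+Bw)\le\gamma(m+1+\eps/2).
\end{equation}

\textbf{Step 6: The Gap.}
Apply Theorem~\ref{thm:embed} with error $\gamma\eps/8$. By~\eqref{eq:yes} and~\eqref{eq:no}, the distance $\W_1^{\ell_1}(\mu_0^R,\mu_1^R)$ is at least $\gamma(m+1+7\eps/8)$ if the formula is true, and at most $\gamma(m+1+5\eps/8)$ if it is false. The ratio of these numbers is at least $1+L^{-O(1)}$. Appending independent standard Gaussian coordinates to both measures does not change the distance. After appending polynomially many, the ratio exceeds $(1+n^{-\delta})^3$. This proves the first claim.

If $\ph(t)=\kappa t+O(1)$, dilating both measures by a factor $\Lambda$ gives the cost $\kappa\Lambda\W_1^{\ell_1}+O(n)$. A polynomially large $\Lambda$ preserves the gap, and $\kappa=\ph(t)/t+O(1/t)$ can be computed to the required accuracy.
\end{proof}

\section{Non-quadratic separable costs}\label{sec:smooth}
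A smooth cost supplies no inequality constraints, so a different reduction is needed. We use the third derivative of $\ph$ to multiply random variables. Together with the previous section, this gives the dichotomy in Theorem~\ref{thm:main}.

\subsection{Gaussian circuits}

\begin{definition}[Gaussian circuit]
A Gaussian circuit is a list of gates
\begin{equation}\label{eq:gate}
w_k=(I-\E_{\tau(k)})(f_k+q_k^2),\qquad k=1,2,\dots,
\end{equation}
where $f_k$ and $q_k$ are rational affine forms in $\xi,w_1,\dots,w_{k-1}$. The resulting gate values are polynomials in $\xi$, which we denote by $\bar w_k$.
\end{definition}

We call a polynomial \emph{tame} if its degree is $L^{O(1)}$ and the sum of the absolute values of its coefficients is moderate.

\begin{lemma}\label{lem:circuit}
From a formula~\eqref{eq:qbf} one can construct in polynomial time a Gaussian circuit with uniformly tame gate values, and a rational affine form $q_{\rm out}$, such that $\E\,q_{\rm out}(\xi,\bar w)^2$ equals $1$ if the formula is true and is at most $1/4$ otherwise.
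\end{lemma}
\begin{proof}
Call a random variable \emph{available} if it is an affine form in $\xi$ and the gate values built so far. If $X$ is available, one more gate makes $\E_tX=X-(I-\E_t)X$ available. If $X$ and $Y$ are available and $\E XY=0$, two more gates make their product available, since
\[
XY=(I-\E_0)\Big(\frac{X+Y}2\Big)^2-(I-\E_0)\Big(\frac{X-Y}2\Big)^2.
\]

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law, and put
\[
\mathsf k(y,x)=\sum_{j=0}^5\frac{\mathrm{He}_j(x)}{j!}\big[(1-y)\mathrm{He}_j(0)+y\,\mathrm{He}_j(1)\big].
\]
If $\zeta$ is standard normal and $\deg f\le5$, then $\E[\mathsf k(y,\zeta)f(\zeta)]=(1-y)f(0)+yf(1)$.

Arrange the noise in consecutive blocks $(\eta_t,\zeta^t)\in\R\times\R^t$, for $t=0,\dots,\nu$. Starting from $P_\nu=P$, define for $t=\nu,\dots,1$
\[
G_{t-1}(y_1,\dots,y_{t-1})=\E\Big[P_t(\zeta^t)\,\mathsf k(\tfrac12,\zeta^t_t)\prod_{i<t}\mathsf k(y_i,\zeta_i^t)\Big],
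\qquad
P_{t-1}=\begin{cases}2G_{t-1}^2-G_{t-1},&Q_t=\forall,\\3G_{t-1}-2G_{t-1}^2,&Q_t=\exists.\end{cases}
\]
Then $G_{t-1}$ is the multilinear polynomial that equals $\frac12(P_t(y,0)+P_t(y,1))$ on $\{0,1\}^{t-1}$. By induction, $P_t$ equals on $\{0,1\}^t$ the truth value of $Q_{t+1}x_{t+1}\cdots Q_\nu x_\nu\Psi$. In particular, the coefficients of $G_t$ have absolute sum at most $3^t$. Since $Q_1=\forall$, the number $G_0\in\{0,\frac12,1\}$ equals $1$ exactly when the formula is true.

We make $X_t=\eta_tG_t(\zeta^t)$ available for $t=\nu-1,\dots,0$ in turn. To obtain $X_{t-1}$, we first form
\[
\eta_{\nu-1}P(\zeta^\nu)\quad\text{if }t=\nu,\qquad\qquad\eta_{t-1}\eta_t^2P_t(\zeta^t)\quad\text{if }t<\nu.
\]
The former comes from multiplying $\eta_{\nu-1}$ by the factors of~\eqref{eq:P}. The latter is a linear combination of $(\eta_{t-1}X_t)X_t$ and $(\eta_{t-1}X_t)\eta_t$. Next we multiply by $\mathsf k(\frac12,\zeta_t^t)$ and by $\mathsf k(\zeta_i^{t-1},\zeta_i^t)$ for each $i<t$. Multiplication by a clause factor or a kernel is done one variable at a time, with a bounded number of gates. Every product formed is $\eta_{t-1}$ times a function of other noise variables, so it has mean zero, as required. Conditioning on the blocks $0,\dots,t-1$ now gives $X_{t-1}$.

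Each stage starts from an explicitly bounded polynomial and multiplies it by polynomially many factors of bounded size. A conditional expectation multiplies the coefficient sum of a polynomial of degree $d$ by at most $d!$. So the gate values are uniformly tame. Take $q_{\rm out}=X_0=\eta_0G_0$.
\end{proof}

\subsection{Simulation by a smooth cost}

\begin{theorem}[Smooth Non-Quadratic Costs]\label{thm:smooth}
Let $\ph$ satisfy Assumption~\ref{ass}. Suppose that on some open interval $\ph$ is $C^4$ and $\ph'''$ does not vanish identically. Then $\GOT(\ph)$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Choose a rational $t_0>0$ in the interval with $\ph'''(t_0)\ne0$. Since $\ph''\ge0$ nearby, $\ph''(t_0)>0$. Put $\beta=\ph'''(t_0)/(2\ph''(t_0))$ and
\[
\chi(z)=\frac{\ph'(t_0+z)-\ph'(t_0)}{\ph''(t_0)}=z+\beta z^2+\chi_0(z).
\]
Near $0$ we have $\chi_0(z)=O(|z|^3)$ and $\chi_0'(z)=O(z^2)$. By finite differences, $\ph''(t_0)$ and $\beta$ can be computed to $k$ bits in time polynomial in $k$.

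\textbf{Step 1: The Control System.}
Take the circuit of Lemma~\ref{lem:circuit}. Append a last gate, numbered $K$, with $f_K=0$, $q_K=q_{\rm out}$ and $\tau(K)=m$. Let $\eps=2^{-L^{c}}$ for a sufficiently large integer constant $c$, and compute a rational $\bar\beta$ with $|\bar\beta-\beta|\le\eps$. Put
\[
z_k^\pm(\xi,w)=\pm\eps q_k+\bar\beta\eps^2(f_k-w_k),\qquad k=1,\dots,K.
\]
The $2K$ numbers $t_0+z_k^\pm$ form a vector $a(\xi)+Bw$. The matrix $B$ is injective, because the sums $z_k^++z_k^-$ are triangular in $w$ with nonzero diagonal. Its $k$-th column receives the time $\tau(k)$.

For $\theta\in\{1,2\}$, give the two coordinates of gate $k$ the weight $\lambda_k=\eps^{3k}$ if $k<K$, and $\lambda_K=\theta\eps^{3K}$. The cost of a control is then
\[
J_\theta(\xi,w)=h(a(\xi)+Bw)=\sum_{k=1}^K\lambda_k\sum_\pm\ph(|t_0+z_k^\pm|).
\]

\textbf{Step 2: The First-Order Condition.}
Let $\hat\xi$ be the nearest point to $\xi$ in $[-2^L,2^L]^m$, and let $\hat w=\bar w(\hat\xi)$. The event $\hat\xi\ne\xi$ has negligible probability. We work in the region of pairs $(\hat\xi,w)$ with $\max_k|w_k-\hat w_k|\le1$. There $f_k$, $q_k$ and $w_k$ have moderate bounds that do not depend on $\eps$. Hence all $t_0+z_k^\pm$ lie in a small neighborhood of $t_0$, and differentiation gives
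\begin{equation}\label{eq:foc}
\partial_{w_k}J_\theta=c_k-2\ph''(t_0)\lambda_k\bar\beta^2\eps^4\,\big(f_k+q_k^2-w_k+\mathcal R_k\big).
\end{equation}
Here $c_k$ is a deterministic constant coming from $\ph'(t_0)$, and
\begin{align*}
\mathcal R_k={}&\Big(\frac\beta{\bar\beta}-1\Big)q_k^2+\beta\bar\beta\eps^2(f_k-w_k)^2+\frac{\chi_0(z_k^+)+\chi_0(z_k^-)}{2\bar\beta\eps^2}\\
&-\sum_{j>k}\frac{\lambda_j}{2\lambda_k\bar\beta^2\eps^4}\sum_\pm\chi(z_j^\pm)\,\partial_{w_k}z_j^\pm.
\end{align*}
Each $z_j^\pm$ and its gradient carry a factor $\eps$, and $\lambda_j/\lambda_k\le2\eps^3$ for $j>k$. So there is a moderate $\Lambda\ge1$, independent of $\eps$, with the following properties in the region. We have $|\mathcal R_k|\le\Lambda\eps$. As functions of $w$ with the maximum norm, $\mathcal R_k$ is $\Lambda\eps$-Lipschitz and $f_k+q_k^2$ is $\Lambda$-Lipschitz.

\textbf{Step 3: A Fixed Point.}
On bounded random vectors, define the norm $\|w\|_*=\max_k(8\Lambda)^{K-k}\|w_k\|_{L^\infty}$. On the closed unit ball around $\hat w$, define
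\[
\Gamma(w)_k=(I-\E_{\tau(k)})\big[(f_k+q_k^2+\mathcal R_k)(\hat\xi,w)\big].
\]
The function $f_k+q_k^2$ depends only on the $w_j$ with $j<k$. Therefore $\Gamma$ has Lipschitz constant at most $\frac14+2\Lambda\eps(8\Lambda)^{K-1}$. This is at most $\frac12$ once $\eps\le(8\Lambda)^{-K}$.

For a tame polynomial $f$, the difference $\E_t[f(\hat\xi)]-(\E_tf)(\hat\xi)$ is uniformly negligible. Indeed, in each monomial the factor involving $\hat\xi_1,\dots,\hat\xi_t$ is moderate, and truncation changes the mean of the other factor negligibly, by the Cauchy--Schwarz inequality. Together with~\eqref{eq:gate}, this gives $\|\Gamma(\hat w)_k-\hat w_k\|_{L^\infty}\le3\Lambda\eps$. Thus $\|\Gamma(\hat w)-\hat w\|_*\le\frac12(8\Lambda)^K\eps$, and $\Gamma$ maps the ball into itself. Its fixed point $w^\theta$ satisfies
\begin{equation}\label{eq:close}
\max_k\|w_k^\theta-\hat w_k\|_{L^\infty}\le(8\Lambda)^K\eps.
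\end{equation}

\textbf{Step 4: Optimality.}
The fixed point equation says that $w^\theta$ is admissible, and that the expression~\eqref{eq:foc} at $(\hat\xi,w^\theta)$ is $\mathcal G_{\tau(k)}$-measurable. The latter means that $u^\theta=\nabla h(a(\hat\xi)+Bw^\theta)$ is adapted. By convexity, $w^\theta$ therefore minimizes $\E J_\theta(\hat\xi,w)$ among bounded admissible $w$. By Fenchel's equality, the minimum is
\[
V_\theta=\E\,h(a(\hat\xi)+Bw^\theta)=\E[\ip{u^\theta}{a(\hat\xi)}-h^*(u^\theta)].
\]
Both $w^\theta$ and $u^\theta$ have moderate bounds. Replacing $a(\hat\xi)$ by $a(\xi)$ changes each expression negligibly. By Theorem~\ref{thm:embed} and Remark~\ref{rem:use}, one call to $\GOT(\ph)$ determines $V_\theta$ within $\eps^{3K+3}$.

\textbf{Step 5: Reading the Answer.}
By minimality, $V_2-V_1$ lies between the values of $\E(J_2-J_1)(\hat\xi,w)$ at $w=w^2$ and at $w=w^1$. Both controls have $w_K=0$, so at either of them
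\[
J_2-J_1=\eps^{3K}\big[\ph(t_0+\eps q_{\rm out})+\ph(t_0-\eps q_{\rm out})\big].
\]
Taylor's formula and~\eqref{eq:close} now give
\[
\Big|\frac{\eps^{-3K}(V_2-V_1)-2\ph(t_0)}{\eps^2\ph''(t_0)}-\E\,q_{\rm out}(\xi,\bar w)^2\Big|\le\Lambda'\eps,
\]
where $\Lambda'$ is moderate and independent of $\eps$. For large $c$, the right-hand side is below $1/8$. By Lemma~\ref{lem:circuit}, two calls to $\GOT(\ph)$ decide the formula.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Complexity of Gaussian Transport]\label{thm:main}
\leavevmode
\begin{itemize}
\item[\textbf{(i)}] For every fixed rational $p\ge1$ with $p\ne2$, computing $\W_p^{\ell_p}$ between two Gaussians is PSPACE-complete.
\item[\textbf{(ii)}] Let $\ph\in\MI$ satisfy Assumption~\ref{ass} and be $C^4$ outside a finite set. If $\ph(t)=\kappa t^2$ for some $\kappa>0$, then $\GOT(\ph)$ is solvable in polynomial time. Otherwise it is PSPACE-complete.
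\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives the upper bounds. For $p=1$, hardness follows from the gap in the proof of Theorem~\ref{thm:l1}. For $p>1$ with $p\neq2$, it follows from Theorem~\ref{thm:smooth} once the weights are removed. To remove them, multiply the $i$-th coordinate of both Gaussians by a rational approximation of $\lambda_i^{1/p}$. A relative error $2^{-j}$ in these factors changes the cost by a relative error $O(2^{-j})$. The cost is moderate, so a polynomially large $j$ suffices. This proves (i).

In (ii), the quadratic case is the formula of~\cite{DL} in rescaled coordinates. It requires only matrix square roots, which can be approximated in polynomial time. It remains to show that $\ph$ is quadratic if neither Theorem~\ref{thm:smooth} nor Theorem~\ref{thm:l1} applies. In that case $\ph$ consists of finitely many polynomial pieces of degree at most two, and the last piece has degree exactly two. Hence, for $u,v>0$,
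\[
\lim_{s\to\infty}\frac{F_\ph(su,sv)}s=(\sqrt u+\sqrt v)^2.
\]
As $s\to0$, the same ratio tends to $u+v$ if $\ph'(0)>0$, and to $(\sqrt u+\sqrt v)^2$ if $\ph'(0)=0$. In either case the limit at $0$ is at most the limit at infinity. But the ratio is nonincreasing in $s$, because $F_\ph$ is concave and vanishes at the origin. So the ratio is constant, and $F_\ph(u,v)=(\sqrt u+\sqrt v)^2$. This says that $\sqrt\ph$ is additive. Being increasing, it is linear.
\end{proof}

\begin{remark}[Consequences for Mixture Metrics]
Besides the powers, the explicit members of $\MI$ in~\cite{LZ} are $t^2/(1+t)$, $te^{-1/t}$ and the Huber function. Each has the form $\kappa t+O(1)$, so Theorem~\ref{thm:l1} applies to all three, with a rational threshold in the last case. For dictionaries of Gaussians with full covariances, our lower bounds pass to the mixture transport costs of~\cite{LZ}, already with one component on each side. The formulas for diagonal covariances, which are the ones used in their experiments, are unaffected.

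The closed form in~\cite[Section~5]{LZ} is also stated for non-diagonal affine maps when the weights are equal. That case lies outside their sufficiency criterion, which requires the map to be diagonal in the basis that separates the cost. For the non-quadratic costs of Theorem~\ref{thm:main}, no formula that can be evaluated in polynomial time covers general covariances, unless $\mathrm P=\mathrm{PSPACE}$.
\end{remark}

\section{The Euclidean metric}\label{sec:euclid}
For the Euclidean norm, the control problem is solved by a backward recursion. Theorem~\ref{thm:euclid} extracts a counting problem from the sensitivity of this recursion to its last term.

\begin{theorem}[Euclidean Hardness]\label{thm:euclid}
Computing $\W_1^{\ell_2}$ between two Gaussians is \#P-hard.
\end{theorem}
\begin{proof}
For a standard normal variable $\zeta$, put
\[
\psi(s)=\E(1+s^2+\zeta^2)^{1/2}\cdot\E(1+s^2+\zeta^2)^{-1/2}.
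\]
This function is even and Lipschitz. Jensen's inequality gives $1<\psi(s)\le1+1/(1+s^2)$. Let $x$ be standard Gaussian in $\R^\nu$, and let $l_1,\dots,l_k$ be rational affine forms. We first show that an oracle for $\W_1^{\ell_2}$ computes
\begin{equation}\label{eq:I}
\E\prod_{j=1}^k\psi(l_j(x))
\end{equation}
to polynomially many bits in polynomial time.

\textbf{Step 1: An Explicit Optimal Pair.}
Take the noise $(x,\xi_1,\dots,\xi_k)$ in this order. Put $\mathcal H_j=\sigma(x,\xi_1,\dots,\xi_j)$ for $0\le j\le k$, and $\mathcal H_{k+1}=\mathcal H_k$. Let $B$ be the identity. For $0<\eps\le\frac12$ and $1\le\theta\le2$, let $a$ consist of the blocks
\[
a_0=1,\qquad a_j=\eps^j(1,\xi_j,l_j(x))\quad(1\le j\le k),\qquad a_{k+1}=\theta\eps^{k+1},
\]
where block $j$ has the time corresponding to $\mathcal H_j$. Starting from $U_{k+1}=0$, define
\[
V_j=(|a_j|^2+U_j^2)^{1/2},\qquad U_{j-1}=\E[V_j\mid x].
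\]
For $1\le j\le k$, the variable $V_j$ depends only on $x$ and $\xi_j$. Put
\[
\pi_j=\prod_{i<j}\frac{U_i}{V_i},\qquad u_j=\frac{\pi_ja_j}{V_j},\qquad Z=V_0\prod_{j=1}^{k+1}\frac{V_j}{U_{j-1}}.
\]
Then $u$ is adapted, and $|u|^2=\sum_j(\pi_j^2-\pi_{j+1}^2)=1$. Also $\E[Z\mid\mathcal H_j]=V_j/\pi_j$, so $w=Zu-a$ is admissible. Consequently
\[
\E|a+w|=\E Z=\E V_0=\E\ip{u}{a}.
\]
For $1\le j\le k$, the function $V_j\ge\eps^j$ is $\eps^j$-Lipschitz in $\xi_j$. Hence $\E[V_j^2\mid x]\le2U_{j-1}^2$, and $\E Z^2\le2^k\E V_0^2$ is moderate. By Theorem~\ref{thm:embed}, the oracle computes $\E V_0$ to polynomially many bits, for rational $\eps$ and $\theta$ of polynomial bit length.

\textbf{Step 2: Sensitivity to the Last Block.}
We have $\partial_\theta V_j=(U_j/V_j)\,\partial_\theta U_j$ for $j\le k$, and $U_k=\theta\eps^{k+1}$. Iterating,
\[
\partial_\theta V_0=\frac{\theta\eps^{2k+2}}{V_0}\prod_{j=1}^k\E[V_j\mid x]\,\E[V_j^{-1}\mid x].
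\]
Let $\Xi=2+\sum_j|l_j(x)|$. Then $U_j\le\sum_{i>j}\E[|a_i|\mid x]\le2\eps^{j+1}\Xi$. Thus $|a_j|\le V_j\le(1+2\eps\Xi)|a_j|$ for $0\le j\le k$. It follows that $\partial_\theta V_0$ agrees with $\theta\eps^{2k+2}\prod_j\psi(l_j(x))$ up to a factor $(1+2\eps\Xi)^{k+1}$. Therefore
\[
\tfrac23\,\eps^{-2k-2}\big(\E V_0|_{\theta=2}-\E V_0|_{\theta=1}\big)
\]
differs from~\eqref{eq:I} by at most $\eps$ times a moderate number independent of $\eps$. This proves the claim about~\eqref{eq:I}.

\textbf{Step 3: Counting.}
Given $c\in\mathbb Z^\nu$ and $c_0\in\mathbb Z$, let $\mathcal N$ be the number of $s\in\{-1,1\}^\nu$ with $\ip{c}{s}=c_0$. Computing $\mathcal N$ is \#P-hard. Indeed, counting perfect matchings is \#P-hard~\cite{Val}, and the equations that define them merge into one equation when written in a large base.

Fix $\delta_0\in(0,1)$ with $\psi\ge1+\delta_0$ on $[-1,1]$. For a large integer $\Lambda$, choose $j=O(\log\Lambda)$ with $(1+\delta_0)^j\ge\Lambda^3$. Let $\varrho$ be the symmetric probability measure on $\R$ with density proportional to
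\[
\psi(\Lambda^2(t-1))^j\,\psi(\Lambda^2(t+1))^j\,e^{-t^2/2}.
\]
The interval $|t-1|\le\Lambda^{-2}$ contributes at least a constant times $\Lambda$ to the integral of this function. At distance more than $1/\Lambda$ from $\{-1,1\}$, the function is at most $(1+\Lambda^{-2})^{2j}e^{-t^2/2}\le2e^{-t^2/2}$. So $\varrho$ gives mass $O(1/\Lambda)$ to that region. Hence, for any integer $\Lambda_1\ge1$,
\[
\int\psi\big(\Lambda_1(\ip{c}{x}-c_0)\big)\,d\varrho^{\otimes\nu}(x)
=1+\frac{\mathcal N}{2^\nu}(\psi(0)-1)+O\Big(\frac1{\Lambda_1^2}+\frac{\nu+\Lambda_1\|c\|_1}{\Lambda}\Big).
\]
The left-hand side is a ratio of two integrals of the form~\eqref{eq:I}, both moderate and at least $1$. The constant $\psi(0)$ is also of that form. Choosing first $\Lambda_1$ and then $\Lambda$ large, with polynomial bit length, determines the integer $\mathcal N$.
\end{proof}

\section{Conclusion}\label{sec:concl}
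Transport between two Gaussians with separated scales contains multistage stochastic control. For $\ell_p$ costs with rational $p\ge1$, and for the Minkowski-type costs of Theorem~\ref{thm:main}, every non-quadratic case is therefore PSPACE-complete to compute to prescribed precision. For the $\ell_1$ and Huber costs, hardness persists at inverse polynomial relative error. Unless $\mathrm P=\mathrm{PSPACE}$, a mixture method that needs these costs to such accuracy in polynomial time must restrict its covariance matrices, as the diagonal model does.

Three questions remain open. Our instances are exponentially ill-conditioned, and the complexity for polynomially bounded condition numbers is unknown. For $1<p\ne2$, we have not excluded an algorithm whose running time is polynomial in the reciprocal of the relative error. For the Euclidean ground metric, we have placed $\W_1$ between \#P and PSPACE, and we have no lower bound for other exponents.

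\end{document}
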